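# A Short Proof of the Convergence of a Factorized Distribution Algorithm with Truncation Selection

Claude

*Autonomous unpublished manuscript*

## Non-Technical Abstract

A Factorized Distribution Algorithm (FDA) searches for a good solution by repeating two steps. It keeps the better part of a population, and it builds a new population by reassembling pieces of the survivors. Zhang proved that an idealized FDA with an infinite population approaches the best possible score when the score is a sum of two terms. This paper gives a much shorter proof. Selection increases the share of solutions that are nearly best in both terms, and reassembly cannot reduce that share. Since a share cannot exceed one, the standard for survival has to rise to the best score.

## Abstract

We give a short proof of Zhang's convergence theorem for the infinite-population FDA with truncation selection. The objective is a sum of two continuous, possibly overlapping subfunctions on a cube, and the initial density is positive. The theorem states that if the selection thresholds are nondecreasing and the selected fractions stay bounded away from one, then the thresholds tend to the global maximum. The proof uses one inequality for a $2\times2$ table and treats the overlapping and non-overlapping cases together. It needs neither the original assumption on level sets nor continuity of the initial density. For Lipschitz subfunctions and a uniform initial density, it also gives a geometric rate of convergence.

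**Keywords:** Estimation of Distribution Algorithms, Factorized Distribution Algorithms, Truncation Selection, Negative Dependence, Infinite Population.

## 1 Introduction

An Estimation of Distribution Algorithm (EDA) fits a probability model to the selected members of a population and samples the next population from that model. For a convergence analysis with infinite populations, two situations should be distinguished:

- The model reproduces the distribution of the parents exactly. Then truncation selection multiplies the probability of any set lying above the threshold by the reciprocal of the selected fraction, and convergence follows at once. Exact models are studied by Zhang and Mühlenbein [2].
- The model keeps only some marginals of the parents, as in FDA [3]. Then fitting the model changes the distribution and might undo the gain made by selection.

Mühlenbein and Mahnig [4] analyzed FDA on separable functions, and Zhang and Mühlenbein [2] proved its convergence under proportional selection. For truncation selection, Zhang [1] proved global convergence when the objective is a sum of two subfunctions. His proof first settles the non-overlapping case through five claims on positivity, boundedness, tails and monotonicity of the marginal densities. It then applies that case conditionally on the overlap and shows that a stalled threshold would make a marginal density diverge. We know of no other proof; see [5] for a survey. Related work of Akimoto and Ollivier [6] establishes the improvement of quantiles from one step to the next, a different property from convergence to the optimum.

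The purpose of this paper is to prove Zhang's theorem in full by following the probability of a single set, on which both subfunctions are large. We show that fitting the model never decreases this probability once the population is factorized, as it is from the first generation on. The standard argument for exact models then applies to FDA. No result of [1] is used.

The reason for the inequality is classical: selecting on a sum makes independent summands negatively dependent. This is a form of Berkson's paradox, and the inequality we need is an instance of the fact, going back to Lehmann [7], that negative likelihood ratio dependence implies negative quadrant dependence. In population genetics, the effect of such dependence on the benefit of recombination was studied by Felsenstein [8] and by Eshel and Feldman [9]. Our contribution is the observation that this inequality yields the whole convergence theorem. We prove it directly.

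## 2 Factorized Distribution Algorithm

As in [1], the problem is

$$\max f(X)=f_1(X_1)+f_2(X_2),\qquad X\in D=[a,b]^n,$$

where $a<b$, $X_1=(x_1,\dots,x_m)$, $X_2=(x_k,\dots,x_n)$ and $k\le m+1$. Split $X$ into the overlap $X_0=(x_k,\dots,x_m)$ and the private blocks $Y_1=(x_1,\dots,x_{k-1})$ and $Y_2=(x_{m+1},\dots,x_n)$. We write $X=(X_0,Y_1,Y_2)$ and $X_i=(X_0,Y_i)$. An empty block ranges over a single point of measure one, so the non-overlapping case $k=m+1$ is included throughout.

### 2.1 The algorithm

In each generation, FDA retains a given fraction of the best points as parents and estimates their marginal distributions on $X_0$, $X_1$ and $X_2$. To produce a new point, it draws $X_0$ from the first marginal. It then draws $Y_1$ and $Y_2$ independently from their conditional distributions given $X_0$.

### 2.2 The model of infinite population

At time $t=0,1,\dots$, the population is a probability density $p(X,t)$ on $D$ and the parent set is a probability density $p^s(X,t)$. They evolve as follows.

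**Step 1 (Truncation selection).** For a threshold $\beta(t)$ with $\alpha(t)=\int_{f(X)\ge\beta(t)}p(X,t)\,dX>0$, put

$$p^s(X,t)=\begin{cases}p(X,t)/\alpha(t),& f(X)\ge\beta(t),\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

**Step 2 (New population).** With $p^s(X_i,t)$ denoting the marginal densities, put

$$p(X,t+1)=\frac{p^s(X_1,t)\,p^s(X_2,t)}{p^s(X_0,t)}.\tag{2}$$

The quotient is read as zero where its denominator vanishes, and null sets on which a marginal is infinite are ignored.

Let $P_t$ and $P^s_t$ be the probability measures with densities $p(X,t)$ and $p^s(X,t)$. Call a density *factorized* if it has the form $u(X_0,Y_1)\,v(X_0,Y_2)$. By (2), $p(X,t)$ is factorized for every $t\ge1$. The initial density need not be.

## 3 Theoretical Analysis of the Convergence of FDA

We first study one generation and then iterate. We assume only that

**(A1)** $f_1$ and $f_2$ are continuous; and

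**(A2)** $p(X,0)$ is positive on $D$.

Both assumptions are made in [1]. That paper also requires $f_1$ and $f_2$ to be positive, their level sets to be null for each value of the overlap, and $p(X,0)$ to be continuous. Let $X^*$ be a maximizer of $f$, and let $G^*=f(X^*)$.

### 3.1 One generation

**Lemma 1** *Let $c_1,c_2$ be real numbers and $R=\{X\in D: f_1(X_1)>c_1,\ f_2(X_2)>c_2\}$.*

*(i) If $P^s_t(R)>0$, then $P_{t+1}(R)>0$.*

*(ii) If $p(X,t)$ is factorized, then $P_{t+1}(R)\ge P^s_t(R)$.*

**Proof:** We omit $t$ from the densities. Fix $X_0$, and call $Y_i$ *high* if $f_i(X_0,Y_i)>c_i$ and *low* otherwise. Let $A,B,C,E$ be the integrals of $p^s(X_0,Y_1,Y_2)$ over the four resulting sets of pairs $(Y_1,Y_2)$:

| | $Y_2$ high | $Y_2$ low |
|---|---|---|
| $Y_1$ high | $A$ | $B$ |
| $Y_1$ low | $C$ | $E$ |

These are functions of $X_0$, with sum $S=p^s(X_0)$. Integrating over the $X_0$ with $S>0$, and using (2) for the second formula, we get

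$$P^s_t(R)=\int A\,dX_0,\qquad P_{t+1}(R)=\int\frac{(A+B)(A+C)}{S}\,dX_0.\tag{3}$$

The second integrand is positive wherever the first is, which proves (i).

For (ii), let $Y_1,Y_2$ be high and $Y_1',Y_2'$ be low. We claim that

$$p^s(X_0,Y_1,Y_2)\,p^s(X_0,Y_1',Y_2')\le p^s(X_0,Y_1,Y_2')\,p^s(X_0,Y_1',Y_2).\tag{4}$$

If $f(X_0,Y_1',Y_2')<\beta(t)$, the left side is zero. Otherwise all four points are selected, because replacing a low block by a high one increases $f$. Both sides then equal

$$\alpha(t)^{-2}\,u(X_0,Y_1)\,u(X_0,Y_1')\,v(X_0,Y_2)\,v(X_0,Y_2'),$$

where $p=uv$. This proves (4).

Integrating (4) over all high $Y_1,Y_2$ and all low $Y_1',Y_2'$ gives $AE\le BC$. Hence

$$(A+B)(A+C)=AS+BC-AE\ge AS,$$

and (ii) follows from (3). ∎

### 3.2 Global convergence

The following theorem contains both Theorem 2 (the case $k=m+1$) and Theorem 3 (the case $k<m+1$) of [1].

**Theorem 2** *Assume (A1) and (A2). If $\alpha(t)\le\theta<1$ and $\beta(t+1)\ge\beta(t)$ for all $t\ge0$, then*

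$$\lim_{t\to\infty}\beta(t)=G^*.$$

**Proof:** Since $\alpha(t)>0$, we have $\beta(t)\le G^*$. If the conclusion fails, monotonicity gives an $\varepsilon>0$ with $\beta(t)\le G^*-\varepsilon$ for all $t$. Put

$$R=\{X\in D: f_i(X_i)>f_i(X_i^*)-\varepsilon/2\ \text{ for } i=1,2\}.\tag{5}$$

On $R$ we have $f>G^*-\varepsilon\ge\beta(t)$, so (1) gives $P^s_t(R)=P_t(R)/\alpha(t)$ for all $t$.

By (A1), $R$ is a neighborhood of $X^*$ in $D$. Thus $P_0(R)>0$ by (A2), and $P_1(R)>0$ by Lemma 1(i). For $t\ge1$, Lemma 1(ii) gives $P_{t+1}(R)\ge P_t(R)/\alpha(t)$. Therefore

$$1\ge P_{t+1}(R)\ge\frac{P_1(R)}{\alpha(1)\cdots\alpha(t)}\ge\frac{P_1(R)}{\theta^{\,t}}.\tag{6}$$

The right side tends to infinity, a contradiction. ∎

In words, as long as the threshold stays below $G^*-\varepsilon$, the probability of $R$ grows from the first generation on at least as fast as it would under an exact model. The dependence that FDA discards is a dependence that works against $R$.

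### 3.3 Two consequences of the proof

The proof of the main theorem is complete, and this subsection is not needed for it. The first consequence strengthens Lemma 1 of [1], which states that $\alpha(t)\to1$ when there is no overlap and the thresholds stay away from $G^*$.

**Corollary 3** *Assume (A1) and (A2). If $\sup_t\beta(t)<G^*$, then $\sum_t(1-\alpha(t))<\infty$.*

**Proof:** The first two inequalities in (6) use only (A1), (A2) and $\beta(t)\le G^*-\varepsilon$. Since $1-x\le-\log x$ for $x>0$, they give $\sum_{t\ge1}(1-\alpha(t))\le-\log P_1(R)<\infty$. ∎

The second consequence is a rate of convergence.

**Corollary 4** *In the setting of Theorem 2, suppose that $p(X,0)$ is uniform and that $f_1,f_2$ are $L$-Lipschitz in the maximum norm, with $L>0$. Then for all $t\ge0$,*

$$G^*-\beta(t)\le 2L(b-a)\,\theta^{(t+1)/n}.$$

**Proof:** Fix $t$ and put $\varepsilon=G^*-\beta(t)$. We may assume $\varepsilon>0$. Define $R$ by (5). Then $R$ is wholly selected at times $0,\dots,t$. The uniform density is factorized, so Lemma 1(ii) applies from time $0$ and gives $1\ge P_0(R)\,\theta^{-(t+1)}$.

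Put $r=\varepsilon/(2L)$. Since $\alpha(t)<1$, some point of $D$ has $f<\beta(t)$. As $f$ is $2L$-Lipschitz, it follows that $r\le b-a$. The set $R$ contains all points of $D$ at distance less than $r$ from $X^*$, and these form a box whose sides have length at least $r$. Hence

$$\Big(\frac{r}{b-a}\Big)^n\le P_0(R)\le\theta^{t+1},$$

which is the stated bound. ∎

## 4 Conclusion

Zhang's convergence theorem follows from one property of truncation selection. In a factorized population, given the overlap, it makes high values of the two subfunctions negatively dependent. Removing this dependence cannot decrease the probability that both are high, so the growth argument for exact models carries over to FDA. Like the theorems of [1], our results concern two subfunctions and an infinite population. We make no claim about three or more subfunctions or about finite populations.
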